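\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title[On superefficiency in the moderate deviation zone]
{On superefficiency of asymptotically efficient estimators of a signal parameter in the zone of moderate deviation probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

For a scalar parameter the H\'ajek--Le Cam lower bound comes with a uniqueness theorem: all estimators attaining it are asymptotically equivalent \cite{ha}. In three or more dimensions uniqueness is destroyed by the Stein effect, which is also present for confidence spheres \cite{st,br,jo67,hc}. In two dimensions the usual confidence sphere is admissible \cite{jo69}.

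For sharp asymptotics of moderate deviation probabilities, Ermakov established the lower bound for an independent sample \cite{er03,er12} and for a signal in Gaussian white noise \cite{er13}. His later papers \cite{er25,er26} treat logarithmic asymptotics. The bound of \cite{er13} is proved in every dimension $d$, but its uniqueness part is proved only for $d=1$. That part implies that an estimator attaining the bound near a point $\theta_0$ cannot do asymptotically better than the bound at $\theta_0$ itself. We determine how much of this statement survives for $d\ge2$.

Let $r\to\infty$ be the ratio of the size of the confidence set to the noise level. Consider an estimator that attains the bound near $\theta_0$, and call the ratio of the bound to its error probability at $\theta_0$ its \emph{gain}. For fixed $d$, in the zone considered in \cite{er13} and under a locally uniform version of its smoothness assumptions, we prove the following.

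\begin{itemize}
\item For a disc ($d=2$) the gain is always $o(r)$, and every gain $o(r)$ can be reached. Thus uniqueness fails already in the plane.
\item For a ball with $d\ge3$ the largest gain has the exact order $r^2(\ln r)^{(d-3)/2}$.
\item For every centrally symmetric convex body the gain is at most $r^{\min\{d-1,(d+1)/2\}}$, up to a power of $\ln r$. This exponent is attained on a body satisfying the assumptions of \cite{er13}. For $d\ge4$ our example touches its inscribed ball along a Cantor set, and the ball itself is not extremal.
\end{itemize}

Superefficiency at a point is usually bounded by comparing two parameter values, as in \cite{bl,dr} and in Theorem 2.3 of \cite{er13}. For a ball such a comparison gives only $O(r^{2(d-1)})$. In the other direction, the James--Stein spheres of Hwang and Casella \cite{hc,ch}, with a fixed shrinkage constant, have bounded gain as $r\to\infty$.

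Our estimators are of Hodges type. For the ball with $d\ge3$ they are combined with a shrinkage like that of Brown \cite{br} and Joshi \cite{jo67}. The bound in the plane uses Blyth's method \cite{bly}, and the bound for general sets uses Ehrhard's inequality \cite{eh}. The Cantor set is modelled on random constructions of singular measures with regular convolution squares \cite{ko,ss}.

Throughout, $c$ and $C$ are positive constants that may change from line to line, $\chi(A)$ is the indicator of $A$, $x'y$ is the inner product, and $B_\rho=\{x\in R^d:|x|\le\rho\}$. The vector $\zeta$ is standard Gaussian in $R^d$, with law $\gamma$ and density $\varphi$. We write $\varphi(\rho)$ for the value of $\varphi$ on the sphere $|x|=\rho$. The standard normal distribution function is $\Phi$, and $\sigma_k$ is the area of the unit sphere $S^k$.

\section{Bounds of superefficiency}

\subsection{Asymptotically efficient estimators and their gain}

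The observation is the process
$$
dY_\epsilon(t)=S(t,\theta)\,dt+\epsilon\,dw(t),\qquad t\in(0,1),
$$
where $w$ is a Wiener process and $\theta$ belongs to an open set $\Theta\subset R^d$. The Fisher information is $I(\theta)=\int_0^1S_\theta(t,\theta)S'_\theta(t,\theta)\,dt$. Fix $\theta_0\in\Theta$ and $0<\lambda\le1$. We use the following assumptions.

{\bf A1}. Near $\theta_0$ the map $\theta\mapsto S(\cdot,\theta)\in L_2(0,1)$ is continuously differentiable, $I(\theta_0)$ is positive definite, and
$$
\|S_\theta(\cdot,\theta)-S_\theta(\cdot,\theta_0)\|^2+|I(\theta)-I(\theta_0)|\le C|\theta-\theta_0|^\lambda .
$$

{\bf A2}. The set $\Omega\subset R^d$ is compact, convex and centrally symmetric. The largest ball contained in it is $B_1$.

{\bf A3}. The boundary $\partial\Omega$ is a $C^2$-manifold with nonvanishing principal curvatures.

Assumption A1 follows from A1--A3 of \cite{er13} if these hold uniformly near $\theta_0$ (see Lemma 4.2 there). Up to normalization, A2 and A3 together are assumption A4 of \cite{er13}.

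In all theorems $u_\epsilon$ and $C_\epsilon$ are arbitrary families such that, as $\epsilon\to0$,
\begin{equation}\label{zone}
r=\epsilon^{-1}u_\epsilon\to\infty,\qquad C_\epsilon\to\infty,\qquad \epsilon^{-2}(C_\epsilon u_\epsilon)^{2+\lambda}\to0 .
\end{equation}
Put $p=p(r)=\PP(\zeta\notin r\Omega)$. For an estimator $\widehat\theta_\epsilon$ define
$$
R_\epsilon(\theta)=\PP_\theta\big(I^{1/2}(\theta_0)(\widehat\theta_\epsilon-\theta)\notin u_\epsilon\Omega\big),
$$
$$
K_\epsilon=\sup_{|\theta-\theta_0|<C_\epsilon u_\epsilon}\frac{R_\epsilon(\theta)}{p},\qquad
G_\epsilon=\frac{p}{R_\epsilon(\theta_0)} .
$$
The lower bound of Theorem 2.5 in \cite{er13} reads $\liminf K_\epsilon\ge1$. We call an estimator \emph{efficient} if $\limsup K_\epsilon\le1$, and we call $G_\epsilon$ its \emph{gain}. Estimators may depend on $\theta_0$, $u_\epsilon$ and $\Omega$.

For $d=1$, Theorem 2.4 of \cite{er13} says that the error events of an efficient estimator and of the linear one differ by an event of probability $o(p)$. In particular, $G_\epsilon\to1$.

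\subsection{Sharp order of the gain. The case of a ball}

For $d\ge3$ put, with $0^0=1$,
$$
g_d(r)=r^2(\ln r)^{(d-3)/2},\qquad
\kappa_d=\frac{\sigma_{d-2}}{2\sigma_{d-1}}\Big(\frac{d-3}{4e}\Big)^{(d-3)/2}.
$$

\begin{theorem}\label{t1}
Assume {\rm A1} and \eqref{zone}, and let $\Omega=B_1$.

{\rm(i)} Let $d=2$. Every efficient estimator has $G_\epsilon=o(r)$. For every family $G^*_\epsilon=o(r)$ there is an efficient estimator with $G_\epsilon\ge G^*_\epsilon$ for small $\epsilon$.

{\rm(ii)} Let $d\ge3$. Every efficient estimator satisfies
$$
\limsup_{\epsilon\to0}G_\epsilon/g_d(r)\le 2^{(d-3)/2}\kappa_d^{-1}.
$$
There is an efficient estimator with $\liminf G_\epsilon/g_d(r)>0$.
\end{theorem}

Hence the uniqueness part of Theorem 2.4 in \cite{er13} does not extend to the setting of its Theorem 2.5 for any $d\ge2$.

The cost of a larger gain can be found with its constant. Define
$$
\Psi(r,G)=\frac{G}{2\sqrt\pi\,r}\quad(d=2),\qquad
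\Psi(r,G)=\frac{\kappa_d\,G}{r^2(\ln G)^{(d-3)/2}}\quad(d\ge3).
$$

\begin{theorem}\label{t2}
Assume {\rm A1} and \eqref{zone}, and let $d\ge2$, $\Omega=B_1$. Let $G^*_\epsilon\to\infty$ and $\ln G^*_\epsilon=O(\ln r)$. Then
$$
\Psi(r,G^*_\epsilon)(1+o(1))\le\inf K_\epsilon\le\big(1+\Psi(r,G^*_\epsilon)\big)(1+o(1)),
$$
where the infimum is over all estimators with $G_\epsilon\ge G_\epsilon^*$.
\end{theorem}

The two sides are equivalent when $\Psi\to\infty$. The proofs also give a statement on recentered confidence spheres for a normal mean.

\begin{corollary}\label{c1}
Fix $d\ge3$. Let $X=\theta+\zeta$, and define $r$ by $\PP(|\zeta|>r)=\alpha$. Consider all estimators $T$ such that $\PP_\theta(|T-\theta|>r)\le\alpha$ for every $\theta\in R^d$. As $\alpha\to0$, the infimum of $\PP_0(|T|>r)$ over these estimators has the exact order
$$
\frac{\alpha}{\ln(1/\alpha)\,\big(\ln\ln(1/\alpha)\big)^{(d-3)/2}} .
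$$
\end{corollary}

\subsection{Sharp exponent of the gain. The case of arbitrary convex sets}

\begin{theorem}\label{t3}
Assume {\rm A1}, {\rm A2} and \eqref{zone}, and let $d\ge2$. Every estimator with $\limsup K_\epsilon<K<\infty$ satisfies, for small $\epsilon$,
$$
G_\epsilon\le C\min\big\{r^{d-1},\ r^{(d+1)/2}(\ln r)^{3(d-1)/4}\big\}.
$$
The constant $C$ depends only on $d$ and $K$.
\end{theorem}

\begin{theorem}\label{t4}
For every $d\ge4$ there is a set $\Omega$ satisfying {\rm A2} and {\rm A3} with the following property. Whenever {\rm A1} and \eqref{zone} hold, there is an efficient estimator with
$$
G_\epsilon\ge r^{(d+1)/2-o(1)} .
$$
\end{theorem}

By Theorems \ref{t1}, \ref{t3} and \ref{t4}, the largest value of $\limsup\ln G_\epsilon/\ln r$, over efficient estimators and sets satisfying A2 and A3, equals $\min\{d-1,(d+1)/2\}$ for every $d\ge2$. We do not determine the best constant in Theorem \ref{t1}(ii) or the best power of the logarithm in Theorem \ref{t3}.

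\section{Reduction to the Gaussian shift model}

In the shift model we observe $X=\theta+\zeta$, $\theta\in R^d$. For a possibly randomized estimator $T$ put
$$
Q(\theta)=Q_r(\theta)=\PP_\theta(T-\theta\notin r\Omega).
$$
By A2, for large $r$,
\begin{equation}\label{p1}
c\varphi(r)/r\le\Phi(-r)\le p\le\gamma(B_r^c)\le Cr^{d-2}\varphi(r),
\qquad \gamma(B_{r+1}^c)\le e^{-r/2}p .
\end{equation}
The dilation $x\mapsto(1+v/r^2)x$ gives
\begin{equation}\label{p2}
p(r+v/r)\le(1+v/r^2)^de^{-v}p(r),\qquad v\ge0 .
\end{equation}
If $v\to0$, this dilation changes $\varphi$ on $B_{r+1}$ by a factor $1+o(1)$. Hence $p(r+o(1/r))\sim p(r)$.

\begin{lemma}\label{red}
Assume {\rm A1}, {\rm A2} and \eqref{zone}. There are $r_\pm=r+o(1/r)$ and $N\to\infty$ with the following properties, where $\sup R_\epsilon$ is taken over $|\theta-\theta_0|<C_\epsilon u_\epsilon$.

{\rm(a)} For every $\widehat\theta_\epsilon$ there is $T$ such that
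$$
Q_{r_+}(0)\le(1+o(1))R_\epsilon(\theta_0),\qquad
\sup_{|\theta|\le Nr_+}Q_{r_+}(\theta)\le(1+o(1))\sup R_\epsilon .
$$

{\rm(b)} For every $T$ there is $\widehat\theta_\epsilon$ such that $R_\epsilon(\theta_0)\le Q_{r_-}(0)$ and $\sup R_\epsilon\le\sup_{R^d}Q_{r_-}$.
\end{lemma}

\begin{proof}
After an affine change of parameter, $\theta_0=0$ and $I(0)$ is the identity. The neighbourhood in the supremum then lies between $B_{cv}$ and $B_{Cv}$, where $v=C_\epsilon u_\epsilon$. Write
$$
S(\cdot,\theta)-S(\cdot,0)=(\theta+b(\theta))'S_\theta(\cdot,0)+\eta(\theta),
$$
with $\eta(\theta)$ orthogonal to the components of $S_\theta(\cdot,0)$. By A1, $|Db|^2+\|D\eta\|^2\le C|\theta|^\lambda$. Computing $I(\theta)$ from this decomposition and using A1 again, we obtain $Db+(Db)'=O(|\theta|^\lambda)$. Therefore
$$
(b(\theta)-b(\theta_1))'(\theta-\theta_1)=O(a^{2+\lambda}),\qquad |\theta|,|\theta_1|\le a .
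$$
Applied to the pairs $(\theta,\theta_1)$, $(\theta,0)$ and $(\theta_1,0)$, this gives $b(\theta)'\theta_1+b(\theta_1)'\theta=O(a^{2+\lambda})$. Subtract twice the same relation with $\theta/2$ in place of $\theta$, and take $a=|\theta|$. We get $|b(\theta)-2b(\theta/2)|\le C|\theta|^{1+\lambda}$. Since $2^kb(2^{-k}\theta)\to0$, summation yields $|b(\theta)|\le C|\theta|^{1+\lambda}$. Thus on $B_{Cv}$ we have $|b|/\epsilon\le\delta/r$, where $\delta=C\epsilon^{-2}v^{2+\lambda}\to0$. Put $r_\pm=r\pm\delta/r$.

The observation splits into two independent parts. The first is $X=\vartheta+\zeta$ with $\vartheta=(\theta+b(\theta))/\epsilon$. The second, $Z$, is the sum of $\eta(\theta)/\epsilon$ and white noise on the orthogonal complement. Since $B_1\subset\Omega$, the estimator $\widehat\theta_\epsilon=\epsilon T(X)$ proves (b).

The likelihood ratio of $Z$ is $L_\theta=\exp\{\xi(\theta)-\|\eta(\theta)\|^2/(2\epsilon^2)\}$. Under $\PP_0$ the field $\xi$ is centered Gaussian, $\xi(0)=0$, and on $B_{Cv}$
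$$
\EE_0(\xi(\theta)-\xi(\theta_1))^2\le C\epsilon^{-2}v^\lambda|\theta-\theta_1|^2 .
$$
Comparison with a linear field by the Sudakov--Fernique inequality gives $\EE_0\sup|\xi|\le C\sqrt\delta$. Also $\|\eta\|^2/\epsilon^2\le C\delta$. So there is an event $D$, determined by $Z$, such that $\PP_0(D)\to1$ and $\inf_{B_{Cv}} L_\theta\ge1-o(1)$ on $D$.

Draw $Z^*$ independently of $X$ from the $\PP_0$-law of $Z$ given $D$, and put $T=\widehat\theta_\epsilon(X,Z^*)/\epsilon$. Then $R_\epsilon(\theta)\ge(1-o(1))Q_{r_+}(\vartheta)$, uniformly in $\theta\in B_{cv}$. By the inverse function theorem, the corresponding values of $\vartheta$ cover a ball of radius $cC_\epsilon r$ about zero. This proves (a).
\end{proof}

It therefore suffices to prove the theorems in the shift model as $r\to\infty$, with $K=\sup Q/p$ and $G=p/Q(0)$. In the impossibility statements the supremum is over $|\theta|\le Nr$, $N\to\infty$. In the constructions it is over $R^d$. We shall use the function
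$$
\psi(x)=\PP(T\in r\Omega\mid X=x),
$$
so that $Q(0)=\int(1-\psi)\varphi\,dx$.

\section{Proofs of Theorems \ref{t1} and \ref{t2}}

In this section $\Omega=B_1$, $\ell\to\infty$, $\ell=O(\ln r)$ and $\Psi=\Psi(r,e^\ell)$. Write $|x|=r+v/r$. Uniformly in $0\le v\le2\ell$, the density of $v$ under $\gamma$ is $pe^{-v}(1+o(1))$, and $p(r+v/r)\sim pe^{-v}$.

For a unit vector $\omega$ and $1/2\le\tau\le1$ put
$$
J(\rho,\tau)=\frac1{\sigma_{d-1}}\int_{m\in S^{d-1},\ m'\omega<\tau}\varphi(\rho\omega-2r\tau m)\,dm .
$$
Expanding the square in the exponent, we find
\begin{equation}\label{J}
\begin{split}
J(\rho,\tau)&=\varphi(\rho)\,e^{2\tau^2r(\rho-r)}F(\rho,\tau),\\
F(\rho,\tau)&=\frac{\sigma_{d-2}}{\sigma_{d-1}}\int_{-1}^\tau(1-t^2)^{(d-3)/2}e^{-2r\rho\tau(\tau-t)}\,dt .
\end{split}
\end{equation}
Let $\tau_*=1$ for $d\le3$, and let $\tau_*^2=1-(d-3)/(4\ell)$ for $d\ge4$. Laplace's method gives, uniformly in $r\le\rho\le r+2\ell/r$,
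\begin{equation}\label{F}
F(\rho,\tau_*)\,e^{(2\tau_*^2-1)\ell}=\Psi(1+o(1)).
\end{equation}

Denote $A=\{r<|x|\le r+2\ell/r\}$.

\begin{lemma}\label{low}
Let $Q(0)\le pe^{-\ell}$. If $\theta$ is uniformly distributed on the sphere $|\theta|=2r\tau_*$, then
$$
\PP(|T-\theta|>r,\ X\in A)\ge\Psi p(1+o(1)).
$$
\end{lemma}

\begin{proof}
Write $\tau=\tau_*$; for large $r$ we have $\tau^2\ge1/2$. Suppose $|T|\le r$. The set of unit vectors $m$ with $|2r\tau m-T|\le r$ is either empty or a cap $\{m'T/|T|\ge\tau_1\}$, where
$$
\tau_1=\frac{4r^2\tau^2-r^2+|T|^2}{4r\tau|T|}\ge\tau .
$$
The last inequality follows from $4r\tau^2\ge r+|T|$. Since $\varphi(x-2r\tau m)$ increases with $m'x$, its integral over this set is at most its integral over the cap $\{m'x/|x|\ge\tau\}$. Hence the probability in the lemma is at least $\int_A\psi(x)J(|x|,\tau)\,dx$.

By \eqref{J} and \eqref{F}, on $A$ we have $J=\Psi e^\ell W\varphi\,(1+o(1))$, where $W=e^{2\tau^2(v-\ell)}$. Finally,
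\begin{align*}
\int_A\psi W\varphi\,dx&\ge\int_A\min(W,1)\varphi\,dx-Q(0)\\
&=p(1+o(1))\Big(\int_0^\ell e^{2\tau^2(v-\ell)-v}dv+\int_\ell^{2\ell}e^{-v}dv\Big)-Q(0).
\end{align*}
Both integrals in brackets are equivalent to $e^{-\ell}$. So the right-hand side is at least $pe^{-\ell}(1+o(1))$.
\end{proof}

Let $A_1=\{r<|x|\le r+\ell/r\}$. Define $\Pi(x)=rx/|x|$ for $x\in A_1$ and $\Pi(x)=x$ otherwise. The set on which $\Pi$ creates an error is
$$
H_\theta=\{x:\ |x-\theta|\le r<|\Pi(x)-\theta|\}\subset A_1 .
$$

\begin{lemma}\label{up}
The set $H_\theta$ is empty if $|\theta|\le r$ or $|\theta|>3r$. Moreover,
$$
\sup_\theta\PP_\theta(X\in H_\theta)\le\Psi p(1+o(1)).
$$
\end{lemma}

\begin{proof}
If $|\theta|\le r$ and $|x-\theta|\le r$, then the whole segment $[0,x]$ lies within distance $r$ of $\theta$; this observation is from \cite{hc}. The case $|\theta|>3r$ is clear.

Let $|\theta|=2r\tau$ with $1/2\le\tau\le1$. For $x\in A_1$, we have $|\Pi(x)-\theta|>r$ exactly when $x'\theta<\tau|x||\theta|$. Averaging over the direction of $\theta$, we get
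\begin{equation}\label{H}
\begin{split}
\PP_\theta(X\in H_\theta)&\le\int_{A_1}J(|x|,\tau)\,dx\\
&=p(1+o(1))\int_0^\ell e^{(2\tau^2-1)v}F(r+v/r,\tau)\,dv .
\end{split}
\end{equation}
For $|\theta|\ge2r$, the probability $\PP_\theta(X\in A_1)$ decreases in $|\theta|$, and at $|\theta|=2r$ it equals the integral in \eqref{H} with $\tau=1$. So it remains to estimate \eqref{H}.

Put $y=\ell(1-\tau^2)$. The integral $\int_0^\ell e^{(2\tau^2-1)v}dv$ is always at most $2e^{\ell-y/2}$. For bounded $y$ it is equivalent to $e^{\ell-2y}$, and $\tau\to1$.

For $d\ge3$ the substitution $t=\tau-z/(2r^2\tau)$ in \eqref{J} gives
$$
F\le\frac{\sigma_{d-2}}{2\tau\sigma_{d-1}r^2\ell^{(d-3)/2}}\int_0^\infty(y+\ell z/r^2)^{(d-3)/2}e^{-z}\,dz .
$$
Since $\max_{y\ge0}y^{(d-3)/2}e^{-2y}=((d-3)/(4e))^{(d-3)/2}$, the claim follows.

For $d=2$ put $\tau=\cos\alpha$ and $t=\cos\beta$. The inequality $\cos\alpha-\cos\beta\ge1-\cos(\beta-\alpha)$, valid for $\alpha\le\beta\le\pi$, gives $F\le(1+o(1))/(2r\sqrt{\pi\tau})$. The claim follows again.
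\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take $\ell=\ln G^*_\epsilon+o(1)$. The lower bound is Lemma \ref{low}. For $T=\Pi(X)$ we have $Q(0)=p(r+\ell/r)\sim pe^{-\ell}$ and $Q(\theta)\le p+\PP_\theta(X\in H_\theta)$. So the upper bound follows from Lemma \ref{up}.
\end{proof}

To prove Theorem \ref{t1} for $d\ge3$, we need a version of the Brown--Joshi shrinkage that is uniform in $r$.

\begin{lemma}\label{stein}
Let $d\ge3$. For large $r$ there is an estimator $T_0$ with $|T_0|\le|X|$ such that, for all $\theta\in R^d$,
$$
\PP_\theta(|T_0-\theta|>r)\le p\Big(1-\frac{c}{1+|\theta|^2/r^2}\Big),
$$
and the density of $T_0$ under $\PP_\theta$ is at most $C\varphi(t-\theta)$ for $|t-\theta|\le r$.
\end{lemma}

\begin{proof}
Let $h(y)=ay/(b^2+|y|^2)$ with $0<a\le1\le b$. Define $T_0$ by the equation $X=T_0+r^{-1}h(T_0/r)$. For large $r$ the right-hand side is a diffeomorphism with a symmetric positive definite Jacobian matrix, and $|T_0|\le|X|$. Put $y=\theta/r$. The density of $T_0$ at the point $\theta+rw$ is at most $\varphi(rw)e^{\Xi}$, where
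$$
\Xi=-w'h(y+w)+r^{-2}\dv h(y+w).
$$
We have $|\Xi|\le C(1+|w|)$, which gives the bound on the density.

Now let $w$ have the law of $\zeta/r$ given $|\zeta|>r$, so that $\PP_\theta(|T_0-\theta|>r)\le p\,\EE e^\Xi$. This law is rotation invariant, $|w|\ge1$, and each exponential moment of $|w|$ is bounded uniformly in $r\ge1$.

Put $D=b^2+|y|^2$. The derivatives of $h$ of order $k\le2$ at $y$ are $O(aD^{-(k+1)/2})$. On the segment $[y,y+w]$ the function $b^2+|\cdot|^2$ is at least $D/(2+2|w|^2)$. Hence $|\Xi|\le CaD^{-1/2}(1+|w|)^2$, and Taylor's formula gives
$$
\EE\,\Xi=-d^{-1}\EE|w|^2\,\dv h(y)+O(aD^{-3/2}+ar^{-2}D^{-1}).
$$
Since $\dv h(y)\ge a(d-2)/D$, we obtain
$$
\EE e^\Xi\le1+\EE\,\Xi+\EE\,\Xi^2e^{|\Xi|}\le1-\frac aD\Big(\frac{d-2}d-\frac Cb-\frac C{r^2}-Ca\Big),
$$
with $C$ depending only on $d$. It remains to take $a$ small and $b$ large.
\end{proof}

In the plane the next lemma shows that no such reserve can be created on the circle $|\theta|=2r$.

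\begin{lemma}\label{plane}
Let $d=2$ and $K\le1+o(1)$. If $\theta$ is uniformly distributed on the circle $|\theta|=2r$, then
$$
\PP(|T-\theta|>r,\ X\notin A)\ge p(1+o(1)).
$$
\end{lemma}

\begin{proof}
Put $\beta=r(X-T)$. We first show that, for every $\delta\in(0,1)$,
\begin{equation}\label{meas}
\Delta:=\int_{|y|\le4}\PP(|\beta|>\delta\mid X=ry)\,dy\to0 .
\end{equation}
Fix $\eta>0$. A logarithmic cutoff gives a compactly supported Lipschitz function $f$ with $0\le f\le1$, $f=1$ on $B_5$ and $\int|\nabla f|^2\le\eta$. For large $r$,
\begin{equation}\label{bayes}
Kp\int f^2\ge r^{-2}\int Q(\theta)f^2(\theta/r)\,d\theta=\int\EE[W(y,\beta)\mid X=ry]\,dy,
\end{equation}
where $W(y,\beta)=\int\chi(|z+\beta/r|>r)\varphi(z)f^2(y+z/r)\,dz$.

Write $z=\rho\omega$ with $|\omega|=1$. The indicator equals one if $\rho>r-\omega'\beta/r$. Fix $M\ge1$, let $\beta_\omega$ be $\omega'\beta$ truncated to $[-M,M]$, and let $\mu$ be the uniform law on $S^1$. Integration over $\rho$ gives, uniformly in $y$ and $\beta$,
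$$
W(y,\beta)/p\ge\int f^2(y+\omega)e^{\beta_\omega}\mu(d\omega)-e^{-M}-o(1).
$$
Since $\beta_{-\omega}=-\beta_\omega$, the last integral is at least $\int f(y+\omega)f(y-\omega)\mu(d\omega)$. If $|y|\le4$ and $|\beta|>\delta$, it equals $\int\cosh\beta_\omega\,d\mu$ and exceeds this bound by some $c(\delta)>0$ that does not depend on $M$ or $f$. Also
$$
\int f(y+\omega)f(y-\omega)\,dy\ge\int f^2-2\eta .
$$
Restrict the last integral in \eqref{bayes} to the $1$-neighbourhood of the support of $f$. We obtain $c(\delta)\limsup\Delta\le2\eta+C(f)e^{-M}$. Letting $M\to\infty$ and then $\eta\to0$ proves \eqref{meas}.

Now write $\theta=2rm$ and $\zeta=\rho\omega$, and consider the event
$$
\mathcal E=\{r+\delta/r<\rho<r+M/r,\ |m'\omega|<1-\eta\}.
$$
On $\mathcal E$, for large $r$, the quantity $|X/r|^2=4+\rho^2/r^2+4(\rho/r)m'\omega$ lies in $[1+3\eta,16]$. In particular $X\notin A$. The law of $X/r$ restricted to $\mathcal E$ is rotation invariant, and the same formula shows that its density is at most $C(\eta)p$. By \eqref{meas}, $\PP(\mathcal E,|\beta|>\delta)=o(p)$. On $\mathcal E\cap\{|\beta|\le\delta\}$ we have $|T-\theta|>r$. Finally, $\lim\PP(\mathcal E)/p$ is arbitrarily close to $1$ for small $\delta,\eta$ and large $M$.
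\end{proof}

\begin{proof}[Proofs of Theorem \ref{t1} and Corollary \ref{c1}]
Let $d=2$. Suppose that an efficient estimator has $G\ge cr$ along a subsequence. Lemmas \ref{low} and \ref{plane} with $e^\ell=cr$ give $K\ge1+c/(2\sqrt\pi)+o(1)$, a contradiction. For the existence statement we may assume $G^*_\epsilon\to\infty$. It then follows from Theorem \ref{t2}, because $\Psi\to0$.

Let $d\ge3$ and $e^\ell=sg_d(r)$ with fixed $s>0$. Then $\ell\sim2\ln r$ and $\Psi\to s\kappa_d2^{-(d-3)/2}$. So Lemma \ref{low} gives the bound on $G$.

For the existence statement take $T=\Pi(T_0)$. Then $Q(0)\le p(r+\ell/r)\sim pe^{-\ell}$. By Lemmas \ref{up} and \ref{stein},
$$
Q(\theta)\le p\Big(1-\frac c{1+|\theta|^2/r^2}+Cs\,\chi(|\theta|\le3r)\Big).
$$
For small $s$ the right-hand side is less than $p$ for all $\theta\in R^d$. This proves (ii). It also proves the corollary, since $r^2\sim2\ln(1/\alpha)$.
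\end{proof}

\section{Proof of Theorem \ref{t3}}

Put $V=r\Omega$, and suppose that $Q(\theta)\le Kp$ for $|\theta|\le3r$. Constants below depend only on $d$ and $K$, and $r$ is large.

For $0<q\le1/2$ define $\rho=\rho_q\ge r$ by $\gamma(V^c\cap B_\rho)=qp$. Then $\gamma(B_\rho^c)\ge p/2$, and \eqref{p1} gives $\rho\le r+1$ and
\begin{equation}\label{rho}
cr^{2-d}\le\varphi(\rho)/p\le Cr .
\end{equation}
We prove two bounds on $G$. One decreases and the other increases with $\varphi(\rho)/p$, and the theorem follows from their product. The proof has four steps.

\smallskip
1. \emph{Localized two-point tests.} We show that
\begin{equation}\label{first}
G\le\frac{Crp}{q\varphi(\rho)} .
\end{equation}
Let $U$ be the closure of $V^c\cap B_\rho$. Choose $z_1,z_2,\dots$ successively, as long as this is possible, so that $z_j$ has the least norm among the points of $U$ at distance at least $2$ from all earlier ones. Each $x\in U$ is within distance $2$ of some $z_j$ with $|z_j|\le|x|$. Put $a_j=\varphi(z_j)/r$. In polar coordinates one finds $\gamma(|x-z_j|\le2,\ |x|\ge|z_j|)\le Ca_j$. Hence $\sum a_j\ge cqp$.

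If $T\in V$ and $\theta\notin2V$, then $T-\theta\notin V$. By continuity in $\theta$,
\begin{equation}\label{test}
\int\psi(x)\varphi(x-2z_j)\,dx\le Kp .
\end{equation}
Put $\Lambda_j=C_1p/a_j$ with a large constant $C_1$. By \eqref{p1} and \eqref{rho}, $0\le\ln\Lambda_j=O(\ln r)$. The sets
$$
U_j=\{z_j+h:\ |h|<1,\ \ln\Lambda_j\le z_j'h\le\ln\Lambda_j+1\}
$$
are disjoint and have volume at least $c/r$. On $U_j$ we have
$$
\varphi(x-2z_j)\ge c\Lambda_j\varphi(z_j),\qquad\varphi(x)\ge c\varphi(z_j)/\Lambda_j .
$$
By \eqref{test}, $\int_{U_j}\psi\,dx\le C/(C_1r)$. For large $C_1$ this is at most half the volume of $U_j$. Therefore
$$
Q(0)\ge\sum_j\int_{U_j}(1-\psi)\varphi\,dx\ge\frac cp\sum_ja_j^2\ge\frac{cq\varphi(\rho)}r,
$$
which is \eqref{first}. For $q=1/2$, \eqref{first} and \eqref{rho} give $G\le Cr^{d-1}$.

\smallskip
2. \emph{The set of cheap shifts.} We use two known results. Ehrhard's inequality \cite{eh} states that, for convex sets $A_0,A_1$ of positive measure and $0\le t\le1$,
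$$
\Phi^{-1}\big(\gamma((1-t)A_0+tA_1)\big)\ge(1-t)\Phi^{-1}(\gamma(A_0))+t\,\Phi^{-1}(\gamma(A_1)).
$$
The theorem of Bronshtein and Ivanov \cite{bi}, applied in John's position, states that for every symmetric convex body $\mathcal B\subset R^d$ and $0<\delta<1$ there is a polytope $\mathcal P$ with at most $C\delta^{-(d-1)/2}$ vertices such that $\mathcal P\subset\mathcal B\subset(1+\delta)\mathcal P$. We take $\delta=1/\ln r$ and denote this bound on the number of vertices by $m=C(\ln r)^{(d-1)/2}$.

Define $y_t$ by $\Phi(-y_t)=tp$. By \eqref{p1}, $y_1=r+O(\ln r/r)$. Hence
\begin{equation}\label{y}
y_1-y_t=(\ln t+o(1))/r\qquad\text{uniformly for }|\ln t|\le C\ln r .
\end{equation}
For $2\le M\le r^{d+2}$ put
$$
\mathcal B=\{b:\ \gamma((V+b)^c)\le Mp\}.
$$
This set is compact and symmetric, and it is convex by Ehrhard's inequality. By the Neyman--Pearson lemma, $\gamma((V+b)^c)\le\Phi(-y_1+|b|)$. So $\mathcal B\supset B_\beta$ with $\beta=y_1-y_M=(\ln M+o(1))/r$.

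Let $b_i$ be the vertices of the polytope $\mathcal P$ for $\mathcal B$. Put
$$
V_+=V+\mathcal B,\qquad V_-=\bigcap_i(V-b_i).
$$
Then $\gamma(V_-^c)\le mMp$ and $V_-+\mathcal P\subset V$. Consequently
$$
\frac1{2+\delta}V_++\frac{1+\delta}{2+\delta}V_-\subset V .
$$
Ehrhard's inequality gives $\Phi^{-1}(\gamma(V_+))\le y_1+(1+\delta)(y_1-y_{mM})$. Since $\delta\ln(mM)\le C$, it follows from \eqref{y} that
\begin{equation}\label{plus}
\gamma(V_+^c)\ge\frac{c_1p}{mM},
\end{equation}
where $c_1\le1$ depends only on $d$.

\smallskip
3. \emph{A set of observations with small density.} Take $q=c_1/(8m)$ and $\rho=\rho_q$. If $x\notin V_+$, then $x-\beta x/|x|\notin V$. An outward radial shift by $\beta$ multiplies the Gaussian measure of a subset of $B_r^c$ by at most $(1+\beta/r)^{d-1}e^{-r\beta}\le2/M$. Thus $\gamma(V_+^c\cap B_{\rho+\beta})\le2qp/M$. Put
$$
F=V_+^c\cap\{\rho+\beta<|x|\le r+1\}.
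$$
By \eqref{plus} and \eqref{p1},
\begin{equation}\label{setF}
\gamma(F)\ge\frac{c_1p}{2mM},\qquad\sup_F\varphi\le\frac{2\varphi(\rho)}M .
\end{equation}

\smallskip
4. \emph{Averaging over the parameter.} If $x\in F$ and $T\in V$, then $x-T\notin\mathcal B$. This means that $\int\chi(T-\theta\notin V)\varphi(x-\theta)\,d\theta>Mp$. By \eqref{p1}, the region $|\theta|>3r$ contributes at most $p\le Mp/2$ to this integral. Hence
$$
Cr^dp\ge\int_{B_{3r}}Q(\theta)\,d\theta\ge\frac{Mp}2\int_F\psi\,dx .
$$
By \eqref{setF}, $\int_F\psi\varphi\,dx\le Cr^d\varphi(\rho)/M^2$.

Choose $M=C_2mr^d\varphi(\rho)/p$. By \eqref{rho} it lies in $[2,r^{d+2}]$. For large $C_2$ we get $\int_F\psi\varphi\,dx\le\gamma(F)/2$. Therefore $Q(0)\ge\gamma(F)/2$, and
\begin{equation}\label{second}
G\le CmM\le Cm^2r^d\varphi(\rho)/p .
\end{equation}
Multiplying \eqref{first}, with $q=c_1/(8m)$, by \eqref{second}, we obtain $G^2\le Cm^3r^{d+1}$. This proves the theorem. \qed

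\section{Proof of Theorem \ref{t4}}

Put $\nu=(d+1)/2<d-1$. The set $\Omega$ will touch $B_1$ along a Cantor set. This set must be large, so that $p$ is large. It must also have few pairs of points with a given sum, so that a modification of the estimator near it harms no single parameter value much.

We call an ordered pair $(\omega,\omega_1)$ of unit vectors a \emph{$(z,a,\delta)$-pair} if
$$
|\omega+\omega_1-z|\le\delta,\qquad\big||\omega-\omega_1|-a\big|\le\delta .
$$
Let $M_k=2^{k+k_0}$ with a large $k_0$, and let $\delta_0=1/20$, $\delta_k=\delta_{k-1}/M_k$. Then $\ln(1/\delta_k)\asymp k^2$ as $k\to\infty$, so that $C^kM_{k+1}^C=\delta_k^{-o(1)}$ for every fixed $C$. Fix a unit vector $e_1$.

\begin{lemma}\label{cantor}
There are a compact set $E$ and finite sets $E_k$, all contained in the cap $\{\omega\in S^{d-1}:|\omega-e_1|\le1/10\}$, with the following properties as $k\to\infty$.

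{\rm(a)} The Hausdorff distance between $E$ and $E_k$ is at most $3\delta_k/2$.

{\rm(b)} The set $E_k$ has at least $\delta_k^{-\nu+o(1)}$ points, at mutual distances greater than $10\delta_k$.

{\rm(c)} Uniformly in $z\in R^d$ and $a\ge0$, the number $N_k(z,a)$ of $(z,a,4\delta_k)$-pairs in $E_k\times E_k$ is at most $\delta_k^{-o(1)}(1+a/\delta_k)$.
\end{lemma}

\begin{proof}
Put $E_0=\{e_1\}$, and suppose that $E_{k-1}$ has been chosen. In the spherical cap of radius $\delta_{k-1}$ about each point of $E_{k-1}$, take a maximal set with mutual distances greater than $10\delta_k$. It has the order of $M_k^{d-1}$ points, which we call the children of that point. Form $E_k$ by retaining each child independently with probability $M_k^{\nu-d+1}$. We show that, with positive probability, the following two conditions hold.

(i) Every point of $E_{k-1}$ has at least $cM_k^\nu$ retained children.

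(ii) For all $z$, all $a\ge100\delta_{k-1}$ and any two points of $E_{k-1}$, at most $CM_k$ of the $(z,a,4\delta_k)$-pairs consist of a retained child of the first point and a retained child of the second.

For a given point, (i) fails with probability at most $e^{-cM_k}$ by Chernoff's bound.

For (ii) it suffices to count $(z,a,5\delta_k)$-pairs, where $(z,a)$ runs over a grid of $O(\delta_k^{-d-1})$ points with $a\ge99\delta_{k-1}$. Fix a grid point and two parents, and let $(\omega,\omega_1)$ be such a pair of their children. Then the parents are distinct, and
$$
|\omega-\omega_1|\le1/5,\qquad\big|1-|z|/2\big|\le a/8,\qquad|\omega-z/2|=a/2+O(\delta_k).
$$
The identity
$$
|\omega-z/2|^2=(1-|z|/2)^2+(|z|/2)\,\big|\omega-z/|z|\big|^2
$$
now determines $|\omega-z/|z||$ to within $O(\delta_k)$. So $\omega$ lies within $O(\delta_k)$ of a fixed $(d-2)$-dimensional sphere, and there are at most $CM_k^{d-2}$ choices for it.

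By separation, each member of a pair determines the other. Hence different pairs are retained independently, each with probability $M_k^{2\nu-2d+2}=M_k^{3-d}$. The expected number of retained pairs is at most $CM_k$. After enlarging $C$, Chernoff's bound shows that the actual number exceeds $CM_k$ with probability at most $e^{-M_k}$.

Altogether there are at most $\delta_k^{-C}\le\exp\{C(\ln M_k)^2\}$ conditions. If $k_0$ is large, they hold simultaneously with positive probability for each $k\ge1$. We fix such a choice of $E_k$.

Let $E$ be the set of limits of chains $\omega_k\in E_k$ in which each point is a child of the preceding one. Then (a) is clear, and (b) follows from (i).

To prove (c), note that the parents of a $(z,a,4\delta_i)$-pair in $E_i$ form a $(z,a,4\delta_{i-1})$-pair. Let $j$ be the least integer with $a\ge100\delta_{j-1}$, and $j=\infty$ if $a=0$. We may assume $a\le1/4$, so $j\ge2$. For $i\le j-2$, both members of a pair lie within $C\delta_i$ of $z/2$, so $N_i\le C$. Next, $N_{j-1}\le CM_{j-1}^{2d-2}$ by counting all children. For $i\ge j$, condition (ii) gives $N_i\le CM_iN_{i-1}$. Since $M_j\cdots M_k=\delta_{j-1}/\delta_k\le a/\delta_k$, in all cases
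$$
N_k(z,a)\le C^kM_k^{2d-2}(1+a/\delta_k).\qedhere
$$
\end{proof}

The rest of the proof has three steps.

\smallskip
1. \emph{The set $\Omega$.} Put $D(x)=\dist(x,E\cup(-E))$. Let $\Delta$ be a regularized distance \cite[Ch.~VI, \S2]{ems}. This is a function that is smooth on $\{D>0\}$ and satisfies there
$$
cD\le\Delta\le CD,\qquad|\nabla^i\Delta|\le CD^{1-i},\quad i=1,2 .
$$
We may assume that $\Delta$ is even and that $\Delta\le1/3$ on $S^{d-1}$. On $S^{d-1}$ put $f=\Delta^2/\ln(1/\Delta)$, with $f=0$ where $D=0$. The derivatives of $f$ of order $i\le2$ are $o(D^{2-i})$ as $D\to0$, so $f\in C^2(S^{d-1})$. For a small constant $c_0$, the set
$$
\Omega=\{t\omega:\ \omega\in S^{d-1},\ 0\le t\le1+c_0f(\omega)\}
$$
is $C^2$-close to the ball and satisfies A2 and A3.

By (a) and (b), the set $\{\omega\in S^{d-1}:D(\omega)\le1/r\}$ has area at least $r^{\nu-d+1-o(1)}$. In these directions the boundary of $r\Omega$ lies within distance $r+C/r$ of zero. Therefore
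\begin{equation}\label{plarge}
p\ge\varphi(r)\,r^{\nu-1-o(1)} .
\end{equation}

\smallskip
2. \emph{An estimate of overlaps.} Put $w=2d\ln r$ and
$$
L=\{x:\ x\notin(r-w/r)\Omega,\ |x|\le r+w/r\}.
$$
We show that
\begin{equation}\label{overlap}
\sup_{|\theta|>r}\operatorname{mes}\{x\in L:\ \theta-x\in L\}\le r^{-1+o(1)} .
\end{equation}
For $x\in L$ we have $|x|^2=r^2+O(w)$ and $f(x/|x|)\le Cw/r^2$. Hence $D(x/r)\le C\ln r/r$.

Let $x\in L$ and $x_1=\theta-x\in L$. Since $|\theta|>r$, the points $x/r$ and $x_1/r$ are close to the same one of the sets $E$ and $-E$. Which one is determined by the sign of $\theta'e_1$, and by symmetry we may assume that it is $E$. Put $z=\theta/r$ and $a^2=\max\{4-|z|^2,0\}$. Then
\begin{equation}\label{two}
(x-x_1)'\theta=O(w),\qquad|x-x_1|^2=r^2a^2+O(w).
\end{equation}
Let $k$ be the largest integer with $\delta_k\ge(\ln r)^2/r$, so that $\delta_k=r^{-1+o(1)}$. By (a) and \eqref{two}, the points $\omega,\omega_1\in E_k$ nearest to $x/r$ and $x_1/r$ form a $(z,a,4\delta_k)$-pair. By (c), all possible points $x$ are therefore covered by $r^{o(1)}(1+ra)$ balls of radius $2r\delta_k=r^{o(1)}$.

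Decompose $x-\theta/2=(x-x_1)/2$ into the component along $\theta$ and the orthogonal component. By \eqref{two}, the first has length $O(w/r)$. The second lies in a fixed spherical layer in $R^{d-1}$ of thickness $O(w/(1+ra))$. So each of the balls contributes a volume of at most $r^{-1+o(1)}/(1+ra)$. This proves \eqref{overlap}.

\smallskip
3. \emph{The estimator.} Let $0<\ell\le\nu\ln r$. If
$$
X\in(r+\ell/r)\Omega\setminus r\Omega\quad\text{and}\quad|X|\le r+w/r,
$$
let $T$ be the point where the segment $[0,X]$ meets the boundary of $r\Omega$. Otherwise let $T=X$. By \eqref{p1}, $\PP(|\zeta|>r+w/r)\le pr^{-\nu}$. Together with \eqref{p2}, this gives $Q(0)\le3pe^{-\ell}$.

For arbitrary $\theta$, the difference $Q(\theta)-p$ is at most the probability that $\zeta=X-\theta\in r\Omega$ while $T-\theta\notin r\Omega$. If $\theta\in r\Omega$, this event is empty by convexity. Otherwise $|\theta|>r$, and on this event $X\in L$ and $X-T\in(\ell/r)\Omega$. Hence $\zeta\notin(r-\ell/r)\Omega$, and so $\varphi(\zeta)\le e^\ell\varphi(r)$. Moreover $\theta-X=-\zeta\in L$, unless $|\zeta|>r+w/r$. By \eqref{overlap} and \eqref{plarge}, uniformly in $\theta\in R^d$,
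$$
Q(\theta)\le p+pr^{-\nu}+e^\ell\varphi(r)r^{-1+o(1)}\le p\big(1+r^{-\nu}+e^\ell r^{-\nu+o(1)}\big).
$$
The term $o(1)$ does not depend on $\ell$. Take $\ell=(\nu-\eta_r)\ln r$, where $\eta_r\to0$ sufficiently slowly. Then $K\le1+o(1)$ and $G\ge r^{\nu-o(1)}$. Lemma \ref{red}(b) completes the proof. \qed

\bigskip
{\bf Abstract.} We study estimators of a $d$-dimensional parameter of a smooth signal in Gaussian white noise that attain Ermakov's sharp local minimax bound in the zone of moderate deviation probabilities where that bound was proved. For $d=1$ such estimators are known to be asymptotically unique. We show that uniqueness fails for every fixed $d\ge2$, and we bound the factor by which the error probability can be reduced at one point. Let $r\to\infty$ be the ratio of the size of the confidence set to the noise level. For a disc the attainable factors are exactly those of order $o(r)$. For a ball with $d\ge3$ the largest factor has order $r^2(\ln r)^{(d-3)/2}$. Over all centrally symmetric convex bodies the largest exponent of $r$ is $\min\{d-1,(d+1)/2\}$, and it is attained on a body with $C^2$ boundary and nonvanishing curvatures.

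\begin{thebibliography}{99}

\bibitem{ha} J. H\'ajek, {\it Local asymptotic minimax and admissibility in estimation}. --- Proc. Sixth Berkeley Symp. Math. Statist. Probab. {\bf 1} (1972), 175--194.

\bibitem{st} C. Stein, {\it Confidence sets for the mean of a multivariate normal distribution}. --- J. Roy. Statist. Soc. Ser. B {\bf 24} (1962), 265--296.

\bibitem{br} L. D. Brown, {\it On the admissibility of invariant estimators of one or more location parameters}. --- Ann. Math. Statist. {\bf 37} (1966), 1087--1136.

\bibitem{jo67} V. M. Joshi, {\it Inadmissibility of the usual confidence sets for the mean of a multivariate normal population}. --- Ann. Math. Statist. {\bf 38} (1967), 1868--1875.

\bibitem{hc} J. T. Hwang, G. Casella, {\it Minimax confidence sets for the mean of a multivariate normal distribution}. --- Ann. Statist. {\bf 10} (1982), 868--881.

\bibitem{jo69} V. M. Joshi, {\it Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population}. --- Ann. Math. Statist. {\bf 40} (1969), 1042--1067.

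\bibitem{er03} M. S. Ermakov, {\it Asymptotically efficient statistical inference for moderate deviation probabilities}. --- Theory Probab. Appl. {\bf 48} (2003).

\bibitem{er12} M. S. Ermakov, {\it The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities}. --- Electron. J. Statist. {\bf 6} (2012), 2150--2184.

\bibitem{er13} M. S. Ermakov, {\it On asymptotically efficient statistical inference on a signal parameter}. --- arXiv:1308.6443 (2013).

\bibitem{er25} M. S. Ermakov, {\it Bahadur asymptotic efficiency in the zone of moderate deviation probabilities}. --- arXiv:2504.19331 (2025).

\bibitem{er26} M. S. Ermakov, {\it Parametric statistical inference in the zone of moderate deviation probabilities}. --- arXiv:2604.24736 (2026).

\bibitem{bl} L. D. Brown, M. G. Low, {\it A constrained risk inequality with applications to nonparametric functional estimation}. --- Ann. Statist. {\bf 24} (1996), 2524--2535.

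\bibitem{dr} J. C. Duchi, F. Ruan, {\it A constrained risk inequality for general losses}. --- arXiv:1804.08116 (2018).

\bibitem{ch} G. Casella, J. T. G. Hwang, {\it Shrinkage confidence procedures}. --- Statist. Sci. {\bf 27} (2012), 51--60.

\bibitem{bly} C. R. Blyth, {\it On minimax statistical decision procedures and their admissibility}. --- Ann. Math. Statist. {\bf 22} (1951), 22--42.

\bibitem{eh} A. Ehrhard, {\it Sym\'etrisation dans l'espace de Gauss}. --- Math. Scand. {\bf 53} (1983), 281--301.

\bibitem{ko} T. W. K\"orner, {\it On a theorem of Saeki concerning convolution squares of singular measures}. --- Bull. Soc. Math. France {\bf 136} (2008), 439--464.

\bibitem{ss} P. Shmerkin, V. Suomala, {\it Spatially independent martingales, intersections, and applications}. --- Mem. Amer. Math. Soc. {\bf 251} (2018), no. 1195.

\bibitem{bi} E. M. Bronshtein, L. D. Ivanov, {\it The approximation of convex sets by polyhedra}. --- Siberian Math. J. {\bf 16} (1975), 852--853.

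\bibitem{ems} E. M. Stein, {\it Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, Princeton, 1970.

\end{thebibliography}
\end{document}
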